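# CertiFlow: Certificate-Preserving Receding-Horizon Control for Nonlinear Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce CertiFlow, a receding-horizon primal–dual method that steers a pretrained flow model toward high reward under hard terminal constraints. Let $N$ be the number of sampling steps, $H$ the window size and $K$ the number of multiplier updates per step. The guarantee of Khalafi et al. (2026) for this problem covers affine flows. It has a horizon error of order $(N-H)/N$, and a solver error of order $K^{-1/2}$ multiplied by a factor that can grow exponentially in $N$. We prove the bound $O(1/H^2+1/(NK^2))$, with constants independent of $N$, $H$, $K$ and the dimension. It holds for affine flows, for nonlinear flows under a curvature condition, and, once $H$ exceeds a constant, for smooth optimal-transport flows at any guidance strength. Given a strictly feasible point, the sample is made exactly feasible at no loss in rate. We show that $1/(NK^2)$ is optimal among deterministic receding-horizon methods. We also remove the exponential factor from the guarantee for the original algorithm, and show that its horizon error can be unbounded.

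## 1 Introduction

A sample from a generative model often has to meet strict requirements and also score well under a reward. For flow matching models, both can be pursued at inference time by adding a control to the learned velocity field $b$. Charging for the energy of this control gives the problem

$$
\min_u\ \int_0^1\frac{|u(t)|^2}{2\lambda}\,dt-r(x(1))\quad\text{s.t.}\quad \dot x=b_t(x)+u,\quad x(0)=x_0,\quad h(x(1))\le0, \tag{P-C}
$$

with reward $r:\mathbb R^d\to\mathbb R$ and constraints $h:\mathbb R^d\to\mathbb R^m$.

Khalafi et al. (2026) approach (P-C) with a receding-horizon method, ConicFlow. At each of $N$ Euler steps it optimizes the next $H$ states using $K$ dual updates, and executes the first state. Their Theorem 1 and Corollary 1 treat affine $b$, concave $r$ and convex $h$, and bound the suboptimality by

$$
\frac{C_{\rm disc}}N+C\,\frac{N-H}N+\frac{L_J\sqrt N\,\bar R\,\Gamma_N(\bar\kappa)}{\sqrt{\underline\sigma\eta K}},\qquad \Gamma_N(\bar\kappa)=\sum_{i<N}\bar\kappa^{\,i}. \tag{1}
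$$

Here $L_J$ is a Lipschitz constant of the objective, and the other constants of the last term are recalled in Section 4.3. This result has three limitations. It excludes nonlinear flows. Its middle term is small only when the window covers almost the whole path. Finally, $\Gamma_N(\bar\kappa)\ge(H^2/3)^{N-1}$ already for $b\equiv0$.

We keep the same protocol and change three things. The $H$ evaluations of the velocity field are spread over the entire remaining time. Each window inherits from its predecessor a lower bound that certifies the current plan, so the solver never restarts. Before a step is executed, a small correction ensures that this step incurs only its share of the planning error. We make four contributions.

1. **Convergence rate.** The last two terms of (1) become $O(1/H^2)$ and $O(1/(NK^2))$ (Theorem 1). Thus $K=1$ and $H=\lceil\sqrt N\rceil$ reach the $O(1/N)$ accuracy of the discretization, with an exactly feasible sample (Corollary 1).
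2. **Nonlinear flows.** In place of affine dynamics we need only convexity of the control energy at low-energy paths. We verify this for two nonlinear classes, one of which has no restriction on curvature or on $\lambda$ (Proposition 1).
3. **The original algorithm.** For unmodified ConicFlow we replace $\Gamma_j(\bar\kappa)$ by $O(j)$ and improve the constraint violation from $K^{-1/2}$ to $K^{-1}$. We also show that its excess cost can be of order $N/H$, so a change of algorithm is necessary (Theorem 2).
4. **Lower bounds.** The term $1/(NK^2)$ cannot be improved (Theorem 3), and the convexity hypothesis cannot simply be dropped (Proposition 2).

Appendix A discusses related work and the origin of our tools. Proofs are in Appendix B.

**Preliminaries on path space.** Put $\Delta t=1/N$ and $t_k=k/N$. A *path* is a sequence $x=(x_0,\dots,x_N)$ with the given $x_0$. A *variation* $\xi$ is a difference of two paths. We write $|\cdot|$ for the Euclidean or operator norm, $\dot\xi_k=(\xi_{k+1}-\xi_k)/\Delta t$, and $\|v\|_2^2=\Delta t\sum_{k<N}|v_k|^2$. For variations we set

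$$
\langle\xi,\xi'\rangle=\Delta t\sum_{k<N}\dot\xi_k\cdot\dot\xi'_k,\qquad\|\xi\|=\|\dot\xi\|_2,\qquad\|\xi\|_{\rm TV}=\Delta t\sum_{k<N}|\dot\xi_k|.
$$

Then $\max_k|\xi_k|\le\|\xi\|_{\rm TV}\le\|\xi\|$. Gradients of functions of a path always refer to this inner product.

## 2 Problem Formulation

**Path-space constrained inference.** A path determines its controls $u_k(x)=\dot x_k-b_{t_k}(x_k)$ and its energy $E(x)=\frac12\|u(x)\|_2^2$. The Euler discretization of (P-C) is

$$
J^\star=\min_x\ \big\{J(x):=E(x)/\lambda-r(x_N)\big\}\quad\text{s.t.}\quad h(x_N)\le0. \tag{P-D}
$$

Fix a multiplier radius $R>0$. We measure cost and infeasibility together by $J_R(x)=J(x)+R\,|[h(x_N)]_+|$.

**Assumption 1 (Regularity).** *We have $|\nabla b_t|\le L_b$ and $\sup_t|b_t(x_0)|<\infty$, and $\nabla b_t$ is $\beta$-Lipschitz in space. If $H<N$, then $\nabla b$ is also Lipschitz in time on bounded sets. The reward is concave and $L_r$-Lipschitz. The map $h$ has convex components and is $L_h$-Lipschitz, with $L_h>0$.*

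Set $G=L_r+RL_h$. Let $x^\circ$ be the uncontrolled Euler path. By Grönwall's inequality, $|\dot x_k^\circ|\le M:=e^{L_b}\sup_t|b_t(x_0)|$.

**A window with $H$ nodes.** With $g_k(y)=b_{t_k}(x_k^\circ+y)-b_{t_k}(x_k^\circ)$ and $\delta=x-x^\circ$, the control is $u_k(x)=\dot\delta_k-g_k(\delta_k)$. Given $1\le H\le N$, cut time into blocks of $\ell=\lceil N/H\rceil$ steps, and let $T(k)=\ell\lfloor k/\ell\rfloor$ be the start of the block containing $k$. Define

$$
\tilde u_k(x)=\dot\delta_k-g_{T(k)}(\delta_{T(k)}),\qquad\tilde E(x)=\tfrac12\|\tilde u(x)\|_2^2,\qquad\tau_H=\frac{\ell-1}N\le\frac1H .
$$

Once $x^\circ$ is known, evaluating $\tilde E$ takes at most $H$ evaluations of $b$, as does the energy of an $H$-step window. For $H=N$ we have $\tilde E=E$ and $\tau_H=0$.

**Assumption 2 (Convexity at low energy).** *There is $\alpha\in(0,e^{-2L_b}]$ such that, whenever $\|\tilde u(w)\|_2\le\rho:=4\lambda G/\sqrt\alpha$, every path $x$ satisfies*

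$$
\tilde E(x)\ \ge\ q_w(x):=\tilde E(w)+\langle\nabla\tilde E(w),x-w\rangle+\tfrac\alpha2\|x-w\|^2 .
$$

We call such a path $w$ *low-energy*, and we put $L=(1+L_b)^2+\beta\rho$.

**Proposition 1 (Admissible flows).** *Under Assumption 1, Assumption 2 holds in each of the following cases.*

*(i) The flow is affine. Here $\alpha=e^{-2L_b}$.*

*(ii) $12\,\lambda\beta G\,e^{3L_b}\le1$. Here $\alpha=\frac12e^{-2L_b}$.*

*(iii) The field $b$ is $C^2$ in $(t,x)$, $\nabla b_t$ is symmetric, the acceleration $\partial_tb+(\nabla b)b$ is monotone in $x$, and $\nabla b_1\preceq(1-c)I$ for some $c\in(0,1]$. In addition $H\ge H_0$, where $H_0$ depends only on $b,c,x_0$ and $\lambda G$. Here $\alpha=\frac12\min\{c,e^{-2L_b}\}$.*

*Case (iii) includes the optimal-transport flow $b_t\big((1-t)y+t\nabla\Psi(y)\big)=\nabla\Psi(y)-y$ of every $\Psi\in C^3$ with bounded third derivative and $c_1I\preceq\nabla^2\Psi\preceq c_2I$, where $c_1>0$.*

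Case (i) contains the setting of (1). There $b$ is affine and Lipschitz in time on a ball, which makes $\nabla b$ Lipschitz in time.

## 3 Certificate-preserving receding-horizon primal-dual

Replacing $(r,h)$ by $(\lambda r,\lambda h)$ reduces the problem to $\lambda=1$. This multiplies $J_R$ and $G$ by $\lambda$ and leaves $R$ unchanged. **The algorithm and all lemmas are stated for $\lambda=1$.**

**What should one window pass to the next?** Let $\mathcal M=\{\mu\ge0:|\mu|\le R\}$, and let $\Pi$ be the projection onto $\mathcal M$. Define

$$
f_\mu=\mu^\top h-r,\qquad P_\gamma(s)=\max_{\mu\in\mathcal M}\big\{\mu^\top s-\tfrac\gamma2|\mu|^2\big\},\qquad F_\gamma(x)=\tilde E(x)-r(x_N)+P_\gamma(h(x_N)).
$$

The function $F:=F_0$ is $J_R$ with $\tilde E$ in place of $E$. Let $\mathcal X_j$ be the set of paths that agree with the executed states $x_0,\dots,x_j$, and let $V_j=\min_{\mathcal X_j}F$.

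The algorithm stores a plan $p\in\mathcal X_j$, a multiplier $\mu\in\mathcal M$, and a minorant $q(x)=\mathrm{const}+\frac\alpha2\|x-c\|^2$ of $\tilde E$, centered at a path $c$. Its primal response is

$$
Z_j(q,\mu)=\operatorname*{argmin}_{x\in\mathcal X_j}\ \big\{q(x)+f_\mu(x_N)\big\}.
$$

The minimum value is a lower bound on $V_j$, so it certifies the plan. Executing the plan's next state keeps $p$ admissible and can only raise this lower bound.

The response is a single proximal step in $\mathbb R^d$ and does not involve the network. With $\hat y=x_j+c_N-c_j$, the path $z=Z_j(q,\mu)$ is given by

$$
z_N=\operatorname*{argmin}_y\Big\{\frac{\alpha\,|y-\hat y|^2}{2(1-t_j)}+f_\mu(y)\Big\},\qquad\dot z_k=\dot c_k+\frac{z_N-\hat y}{1-t_j}\quad(k\ge j). \tag{2}
$$

**Balancing the first step.** A nearly optimal plan may have all of its error in the step about to be executed. To prevent this, let $n=N-j\ge2$ and $\chi=\nabla\tilde E(p)$, and replace $p$ by $p+\psi v$, where

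$$
\psi_k=\begin{cases}0,&k\le j,\\ \dfrac{N-k}{n-1},&k>j,\end{cases}\qquad v=\frac{\chi_N-\chi_j}n-(\chi_{j+1}-\chi_j)\in\mathbb R^d. \tag{3}
$$

This changes neither the executed states nor the planned sample $p_N$.

The step sizes depend on the total number $i$ of updates made since sampling began:

$$
a=\sqrt{\frac{8L}\alpha},\qquad\theta_i=\frac2{i+a+2},\qquad\omega_i=\frac{a(a+1)}{(i+a)(i+a+1)},\qquad\gamma_i=\frac{\omega_iL_h^2}L .
$$

**Algorithm 1 (CertiFlow).** Compute $x^\circ$. Set $p\gets x^\circ$, $q\gets\frac\alpha2\|\cdot-x^\circ\|^2$ and $\mu\gets\Pi(h(x_N^\circ)/\gamma_0)$. For $j=0,\dots,N-1$:

1. Set $z\gets Z_j(q,\mu)$.
2. For $i=jK,\dots,(j+1)K-1$, with $\theta=\theta_i$:
   - Set $w\gets(1-\theta)p+\theta z$ and $\nu\gets\Pi\big([(1-\theta)h(p_N)+\theta h(z_N)]/\gamma_{i+1}\big)$.
   - Set $q\gets(1-\theta)q+\theta q_w$ and $\mu\gets(1-\theta)\mu+\theta\nu$, and then $z\gets Z_j(q,\mu)$.
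   - Set $p'\gets(1-\theta)p+\theta z$. If $F_{\gamma_{i+1}}(p')\le F_{\gamma_{i+1}}(p)$, set $p\gets p'$.
3. If $j\le N-2$ and $N\ge4L$, balance the plan by (3).
4. Execute $x_{j+1}\gets p_{j+1}$.

**Cost.** Write $A_l(w)=\nabla b_{t_{T(l)}}(w_{T(l)})$. The gradient $\nabla\tilde E(w)$ has $k$th velocity

$$
\tilde u_k(w)-\Delta t\sum_{l:\,T(l)>k}A_l(w)^\top\tilde u_l(w).
$$

Together with (2) and (3), this shows by induction that the deviations of $p,z,w,c$ from $x^\circ$ have blockwise constant velocities for $k\ge j$. The remaining part of each is thus described by at most $H$ vectors. An inner iteration uses at most $2H$ evaluations of $b$, $H$ vector–Jacobian products and one proximal step. The only rollout is the initial one.

## 4 Theoretical Analysis

We first compare the $H$-node problem with (P-D). We then bound the loss caused by making only $K$ updates before each execution. Assumptions 1 and 2 are in force in Sections 4.1 and 4.2.

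### 4.1 Bounding the Suboptimality

Let $\beta'=\beta_t+\beta M$, where $\beta_t$ is the time-Lipschitz constant of $\nabla b$ on the ball of radius $M+3\lambda G/\alpha$ about $x_0$. If $H=N$, put $\beta'=0$. Define

$$
C_{\rm hor}=\frac{9(1+L_b)^2}{\alpha^3}\Big(2L_b+2\beta'+\frac{3\beta\lambda G}\alpha\Big)^2,\qquad C_{\rm opt}=700\Big(\frac L\alpha\Big)^3 .
$$

**Lemma 1 (Horizon error).** *Suppose $\|x-x^\circ\|\le3G/\alpha$ and $F(x)-V_0\le\epsilon$. Put $\epsilon'=2\epsilon+C_{\rm hor}G^2\tau_H^2$. Then every minimizer $x^\star$ of $J_R$ satisfies*

$$
J_R(x)-J_R(x^\star)\le\epsilon',\qquad\|x-x^\star\|^2\le8\epsilon'/\alpha .
$$

The gradients of $E$ and $\tilde E$ differ by $O(1/H)$, and strong convexity turns this into a loss of second order.

### 4.2 Convergence of the Primal–Dual Iteration

Let $p^{(j)}$ be the plan at the end of step 2 in window $j$.

**Lemma 2 (Persistent certificate).** *For every $j<N$,*

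$$
F(p^{(j)})-V_j\le\frac{11\,LG^2}{\alpha^2(j+1)^2K^2}.
$$

*Moreover, every plan $p$ held by the algorithm satisfies $F(p)\le F(x^\circ)+G^2/(2\alpha)$.*

Thus window $j$ benefits from all $(j+1)K$ updates made so far, although they were made on different problems. The optimal multipliers need not be unique or vary slowly.

**Lemma 3 (Price of one execution).** *For every $j<N$,*

$$
V_{j+1}-V_j\le\frac{12L^2}{\alpha(N-j)}\big(F(p^{(j)})-V_j\big).
$$

Call $R$ *exact* if all minimizers of $J_{R/2}$ are feasible, and the same holds with $\tilde E$ in place of $E$. Suppose $h(y^s)\le-\varsigma\mathbf 1$ for some point $y^s$ and some $\varsigma>0$. Lemma 6 shows that $R$ is then exact for all $N$ and $H$, provided

$$
R\ge\frac{8e^{6L_b}(d_s+2\lambda L_r)^2}{\lambda\varsigma},\qquad d_s=|y^s-x_0|+M. \tag{4}
$$

**Theorem 1 (Global convergence).** *Let Assumptions 1 and 2 hold, and let $1\le H\le N$ and $K\ge1$. The path $x$ executed by Algorithm 1 satisfies*

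$$
J_R(x)-\min J_R\ \le\ \varepsilon:=\lambda G^2\Big(C_{\rm hor}\,\tau_H^2+\frac{C_{\rm opt}}{NK^2}\Big),
$$

*where $\tau_H\le1/H$ and $\tau_N=0$. If $R$ is exact, then every solution $x^\star$ of (P-D) satisfies*

$$
|J(x)-J^\star|\le\varepsilon,\qquad\max_j|x_j-x_j^\star|\le\sqrt{\frac{8\lambda\varepsilon}\alpha},\qquad|[h(x_N)]_+|\le\frac{C_{\rm opt}\lambda G^2}{R\,NK^2}.
$$

The trajectory error is measured against the true optimum, whereas Theorem 1 of Khalafi et al. measures it against their exact receding-horizon trajectory. The constraint violation has no horizon term.

To pass to continuous time we use Lemma 1 of Khalafi et al. (2026). Under their Assumption 1 (Lipschitz data, existence of an optimum, and repair of small violations by proportionally small changes of control), it gives $|J^\star-J_C^\star|\le C_{\rm disc}/N$ for large $N$. Here $J_C^\star$ is the value of (P-C).

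**Corollary 1 (Error decomposition with exact feasibility).** *In the setting of Theorem 1, let $h(y^s)\le-\varsigma\mathbf 1$ and let $R$ be exact. Put $\upsilon=|[h(x_N)]_+|$, and replace the last executed state by $x_N+\frac\upsilon{\upsilon+\varsigma}(y^s-x_N)$. The resulting path $\hat x$ satisfies*

$$
h(\hat x_N)\le0,\qquad0\le J(\hat x)-J^\star\le C\Big(\tau_H^2+\frac1{NK^2}\Big),
$$

*with $C$ independent of $N,H,K$. Whenever the discretization lemma applies,*

$$
|J(\hat x)-J_C^\star|\le\frac{C_{\rm disc}}N+\frac C{H^2}+\frac C{NK^2}.
$$

### 4.3 Sharper Bounds for the Original Algorithm

We recall ConicFlow for $b_{t_k}(y)=A_ky+c_k$. Window $j$ has variables $x_{j+1},\dots,x_{j+H_j}$, where $H_j=\min\{H,N-j\}$. It minimizes the control cost of these steps minus $r(\Phi_j(x_{j+H_j}))$, subject to $h(\Phi_j(x_{j+H_j}))\le0$. The map $\Phi_j$ is either the identity or the uncontrolled rollout to time $N$. The algorithm takes $K$ projected dual ascent steps of size $\eta$, and executes the first state of the Lagrangian minimizer.

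Let $x^{\rm RH}$ be the path obtained by solving each window exactly. Let $\bar R$ be the largest distance from a window's initial multiplier to its dual optimal set. Let $B_j$ be the block lower bidiagonal matrix with diagonal blocks $I$ and subdiagonal blocks $-(I+\Delta tA_k)$, $j<k<j+H_j$. The constants of Khalafi et al. can be written as

$$
\sigma_j=\frac{\sigma_{\min}^2(B_j)}{\lambda\Delta t},\quad\underline\sigma=\min_j\sigma_j,\quad\bar L_d=\max_j\frac{L_h^2|\nabla\Phi_j|^2}{\sigma_j},\quad\bar\kappa=\max_j\frac{|I+\Delta tA_j|}{\sigma_{\min}^2(B_j)}.
$$

Their Theorem 1 bounds $|x_j-x_j^{\rm RH}|$ by $\bar R\,\Gamma_j(\bar\kappa)/\sqrt{\underline\sigma\eta K}$, and the violation by $L_h\bar R/\sqrt{\underline\sigma\eta K}$.

**Theorem 2 (Unmodified ConicFlow).** *(i) Let $|A_k|\le L_b$, let $r,h$ be as in Assumption 1, and let every window be strictly feasible. For $0<\eta\le1/\bar L_d$,*

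$$
|x_j-x_j^{\rm RH}|\le e^{L_b}j\bar R\sqrt{\frac{\lambda\Delta t}{\eta K}}\le\frac{e^{L_b}j\,\bar R}{\sqrt{\underline\sigma\eta K}},\qquad|[h(x_N)]_+|\le\frac{2\bar R}{\eta K}.
$$

*For $\eta=1/\bar L_d$, the trajectory error is at most $e^{3L_b}\lambda L_hH\bar R/\sqrt K$.*

*(ii) Let $d=1$, $b\equiv0$, $r\equiv0$, $x_0=0$, $h(y)=1-y$ and $N\ge2H$. Then $J^\star=1/(2\lambda)$, while $J(x^{\rm RH})\ge N/(2e^2\lambda H)$ for both choices of $\Phi_j$.*

Part (ii) is consistent with (1). The constant $C$ there depends on the cost of a strictly feasible window, which in this example is at least of order $N/H$.

## 5 Lower Bounds

**Optimality of the rate.** A *terminal call* either evaluates $h$ at a chosen point, or returns $\operatorname{argmin}_y\{|y-y'|^2/(2s)+f_\mu(y)\}$ for chosen $y'$, $s>0$ and $\mu\ge0$. Algorithm 1 makes at most $3K+2$ such calls before executing $x_1$.

**Theorem 3 (Lower bound).** *Let $b\equiv0$, $r\equiv0$ and $x_0=0$. Fix $N,Q\ge1$ and $\lambda,R,L_h>0$, and take $d=3Q+1$, $m=6Q$. Consider a deterministic algorithm that fixes $x_1$ after at most $Q$ terminal calls. There is an affine $L_h$-Lipschitz $h$ with $\min J_R=J^\star$ for which its output satisfies*

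$$
J_R(x)-\min J_R\ge\frac{\lambda G^2}{512\,NQ^2}.
$$

On these instances Theorem 1 gives $700\lambda G^2/(NK^2)$ for every $H$. The dependence of the solver term on $N$, $K$, $\lambda$ and $G$ is therefore sharp.

**Need for a structural hypothesis.** Regularity alone does not permit a dimension-free guarantee.

**Proposition 2.** *Let $\lambda\ge4$, let $N$ be even, and let $d=Q+N+2$. Take $x_0=0$, no constraints, and $r(y)$ equal to the first coordinate of $y$. Consider a deterministic algorithm that queries $b$ and its derivatives at no more than $Q$ points. There is a drift satisfying Assumption 1, with absolute constants $L_b$ and $\beta$, for which its output satisfies $J(x)-J^\star\ge1/4$.*

## 6 Conclusion

Passing a primal–dual certificate between windows and balancing each executed step gives the optimal solver error $\Theta(1/(NK^2))$ for receding-horizon constrained sampling. Spreading the window over the remaining time reduces the horizon error to $O(1/H^2)$. Both bounds extend beyond affine flows.

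The results are theoretical, and they still require concave $r$ and convex $h$. The constants can be exponential in $L_b$, and we do not claim that $1/H^2$ is optimal. The lower bound concerns methods that execute states as they go. A method that postpones all executions can attain the classical accelerated rate $(NK)^{-2}$ with the same budget.

## A Related Work

**Control of pretrained flows.** The closest work is Khalafi et al. (2026), from which we take the path-space problem and the primal–dual protocol. HardFlow (Li et al., 2025) enforces terminal constraints through one-step surrogate problems. Gao et al. (2026) use terminal penalties, and Kurtz and Davydov (2026) evolve a multiplier alongside the sample. Huang et al. (2026) show that flow-map guidance approximates the unconstrained optimal feedback to $O(\lambda^2)$.

**Coarse planning.** Webber et al. (2026) already plan the whole remaining flow on a coarse grid. They prove optimality when the undiscretized subproblems are solved exactly, and study the coarse grid empirically. Blockwise constant decisions are known in control as move blocking (Cagienard et al., 2007). Lemma 1 provides a rate for a version of this idea centered on the uncontrolled path.

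**Predictive control with few iterations.** Interleaving optimization and execution is the basis of real-time iteration (Diehl et al., 2005), which is analyzed on shrinking horizons through local contraction. Liao-McPherson et al. (2019) and van Leeuwen and Kolmanovsky (2025) study stability and constraint satisfaction under inexact solves. Karapetyan et al. (2023) bound the closed-loop loss, assuming a linearly convergent solver and an exponentially incrementally stable benchmark. We assume neither. In our setting the dual problem may be degenerate, and Theorem 3 excludes a uniform linear rate.

**Optimization tools.** Our inner loop adapts the excessive gap technique of Nesterov (2005) and the decreasing smoothing of Tran-Dinh et al. (2018), using Sobolev gradients (Neuberger, 1997). The additional ingredients are the preservation of the certificate under execution and the factor $1/(N-j)$ in Lemma 3. The violation bound in Theorem 2 uses a standard gradient-mapping argument (Beck, 2017). Theorem 3 applies the chain construction of Nemirovski (1992) and Ouyang and Xu (2021) to the first executed control.

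**Hidden convexity.** Proposition 1(ii) is in the spirit of Polyak's (2001) convexity principle. Part (iii) uses a classical integration by parts in the second variation. Kornilov et al. (2024) exploit a related property of optimal-transport fields for training, by connecting the flow matching loss to the dual transport objective.

## B Proofs

We take $\lambda=1$ in B.1–B.6. Write $\phi=-r+R|[h]_+|$, so that $F(x)=\tilde E(x)+\phi(x_N)$. For $\mu\in\mathcal M$, both $f_\mu$ and $\phi$ are convex and $G$-Lipschitz, and $f_\mu\le\phi$.

### B.1 Energy estimates

Differentiating $\tilde E$ gives

$$
\langle\nabla\tilde E(x),\xi\rangle=\Delta t\sum_k\tilde u_k(x)\cdot\big(\dot\xi_k-A_k(x)\xi_{T(k)}\big). \tag{5}
$$

The next lemma uses only Assumption 1. It also applies to $E$, which is the case $H=N$.

**Lemma 4.** *For all paths $x$ and $w$,*

$$
e^{-L_b}\|x-w\|\le\|\tilde u(x)-\tilde u(w)\|_2\le(1+L_b)\|x-w\|. \tag{6}
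$$

*If $w$ is low-energy, then for all $x$ and $\xi$,*

$$
\big|\langle\nabla\tilde E(x)-\nabla\tilde E(w)-(x-w),\xi\rangle\big|\le(L-1)\|x-w\|_{\rm TV}\|\xi\|_{\rm TV}, \tag{7}
$$

$$
\tilde E(w+\xi)\le\tilde E(w)+\langle\nabla\tilde E(w),\xi\rangle+\tfrac12\|\xi\|^2+\tfrac{L-1}2\|\xi\|_{\rm TV}^2. \tag{8}
$$

*Proof.* Let $\delta=x-w$. Then $v_k:=\tilde u_k(x)-\tilde u_k(w)=\dot\delta_k-d_k$, where $|d_k|\le L_b|\delta_{T(k)}|$. This gives the upper bound in (6). It also gives $|\dot\delta_k|\le|v_k|+L_b\Delta t\sum_{l<k}|\dot\delta_l|$, and hence

$$
|\dot\delta_k|\le|v_k|+L_b\Delta t\sum_{l<k}(1+L_b\Delta t)^{k-1-l}|v_l|.
$$

The kernel of this convolution has total mass $(1+L_b\Delta t)^{N-1}\le e^{L_b}$. Young's inequality gives the lower bound.

By (5), the inner product in (7) equals

$$
-\Delta t\sum_k\Big[d_k\cdot\dot\xi_k+v_k\cdot A_k(x)\xi_{T(k)}+\tilde u_k(w)\cdot\big(A_k(x)-A_k(w)\big)\xi_{T(k)}\Big].
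$$

The three sums are bounded by $\|\delta\|_{\rm TV}\|\xi\|_{\rm TV}$ times $L_b$, $L_b(1+L_b)$ and $\beta\rho$, respectively. These constants add up to $L-1$. Integrating (7) from $w$ to $w+\xi$ gives (8). ∎

**Lemma 5.** *Let $\mathcal S=\{x:F(x)\le F(x^\circ)+G^2/(2\alpha)\}$. Every $x\in\mathcal S$ satisfies $\|\tilde u(x)\|_2\le3G/\sqrt\alpha$ and $\|x-x^\circ\|\le3G/\alpha$. If $\mathcal X_j$ meets $\mathcal S$, then $F$ has a minimizer $x^{(j)}\in\mathcal S$ on $\mathcal X_j$, and*

$$
F(x)-V_j\ge\tfrac\alpha2\|x-x^{(j)}\|^2\qquad(x\in\mathcal X_j). \tag{9}
$$

*Proof.* Let $U=\|\tilde u(x)\|_2$. By (6), $\|x-x^\circ\|\le U/\sqrt\alpha$. Thus $F(x)-F(x^\circ)\ge U^2/2-GU/\sqrt\alpha$. This shows that $F$ is coercive, and that $U\le(1+\sqrt2)G/\sqrt\alpha$ on $\mathcal S$.

A minimizer $x^{(j)}$ therefore exists and is low-energy. Since $\phi$ is convex, optimality gives

$$
\langle\nabla\tilde E(x^{(j)}),x-x^{(j)}\rangle+\phi(x_N)-\phi(x_N^{(j)})\ge0\qquad(x\in\mathcal X_j).
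$$

Adding Assumption 2 at $w=x^{(j)}$ proves (9). ∎

### B.2 Proof of Proposition 1

Let $w$ be low-energy and $\delta=x-w$. Expanding the square gives

$$
\mathcal D:=\tilde E(x)-\tilde E(w)-\langle\nabla\tilde E(w),\delta\rangle=\tfrac12\|\tilde u(x)-\tilde u(w)\|_2^2-\Delta t\sum_k\tilde u_k(w)\cdot\varrho_k.
$$

Here $\varrho_k$ is the first-order Taylor remainder of $b_{t_{T(k)}}$ from $w_{T(k)}$ to $x_{T(k)}$. By (6),

$$
\mathcal D\ge\tfrac12e^{-2L_b}\|\delta\|^2-\rho\min\big\{\tfrac\beta2\|\delta\|^2,\ 2L_b\|\delta\|\big\}. \tag{10}
$$

In case (i) we may take $\beta=0$. In case (ii), $\beta\rho=4\sqrt2\,\beta Ge^{L_b}\le\frac12e^{-2L_b}$. Both claims follow from (10).

In case (iii), (10) suffices when $\|\delta\|\ge8L_b\rho e^{2L_b}$. Otherwise the segment from $w$ to $x$ lies in the ball of radius $B=\rho(e^{L_b}+8L_be^{2L_b})$ about $x^\circ$. It remains to prove $\nabla^2\tilde E\succeq c/2$ at every path $x$ in this ball.

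**Step 1: The continuous second variation.** Interpolate $x$ and a variation $\xi$ linearly in time. Put $A(t)=\nabla b_t(x(t))$ and $u(t)=\dot x(t)-b_t(x(t))$, and define

$$
\mathcal Q(\xi)=\int_0^1\Big(|\dot\xi-A\xi|^2-u\cdot\nabla^2b_t(x(t))[\xi,\xi]\Big)dt.
$$

Let $\Xi(t)$ be the Jacobian of the acceleration at $(t,x(t))$. The chain rule gives $\dot A=\Xi-A^2+\nabla^2b[u,\cdot]$. Since $\nabla b$ is symmetric, $\nabla^2b$ is symmetric in all three indices. Hence $u\cdot\nabla^2b[\xi,\xi]=\xi^\top(\dot A+A^2-\Xi)\xi$, and

$$
\mathcal Q(\xi)=\int_0^1\Big(|\dot\xi|^2+\xi^\top\Xi\xi-\frac d{dt}\big(\xi^\top A\xi\big)\Big)dt\ \ge\ \|\xi\|^2-(1-c)|\xi_N|^2\ \ge\ c\|\xi\|^2 .
$$

**Step 2: Comparison with the discrete Hessian.** We have

$$
\nabla^2\tilde E(x)[\xi,\xi]=\Delta t\sum_k\Big(|\dot\xi_k-A_k(x)\xi_{T(k)}|^2-\tilde u_k(x)\cdot\nabla^2b_{t_{T(k)}}(x_{T(k)})[\xi_{T(k)},\xi_{T(k)}]\Big).
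$$

For $t\in[t_k,t_{k+1}]$ we have $0\le t-t_{T(k)}\le2/H$. Over such a time interval, $\xi$ moves by at most $\sqrt{2/H}\,\|\xi\|$, while $x$ and $x^\circ$ move by at most $\sqrt{2/H}\,(M+B)$. All states lie in a fixed compact set, on which $b$, $\nabla b$ and $\nabla^2b$ are bounded and uniformly continuous in $(t,x)$. Moreover,

$$
\tilde u_k(x)-u(t)=\big[b_t(x(t))-b_{t_{T(k)}}(x_{T(k)})\big]-\big[b_{t_k}(x_k^\circ)-b_{t_{T(k)}}(x_{T(k)}^\circ)\big],
$$

and $u$ is uniformly bounded in $L^2$. Comparing term by term and using Cauchy–Schwarz gives

$$
\big|\nabla^2\tilde E(x)[\xi,\xi]-\mathcal Q(\xi)\big|\le o(1)\,\|\xi\|^2\qquad(H\to\infty),
$$

uniformly over $N\ge H$ and $x$ in the ball. Choose $H_0$ so that this error is at most $\frac c2\|\xi\|^2$.

**Step 3: Optimal-transport flows.** The maps $y\mapsto(1-t)y+t\nabla\Psi(y)$ are uniformly bi-Lipschitz $C^2$ diffeomorphisms, so $b$ is $C^2$. At the image of $y$,

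$$
\nabla b_t=(S-I)\big((1-t)I+tS\big)^{-1},\qquad S=\nabla^2\Psi(y).
$$

This matrix is symmetric, bounded and Lipschitz in space, so Assumption 1 holds for $b$. Trajectories have constant velocity, so the acceleration vanishes. Finally, $\nabla b_1=I-S^{-1}\preceq(1-c)I$ with $c=\min\{1,1/c_2\}$. ∎

### B.3 Proof of Lemma 1

**Step 1: The two gradients are close.** Since $|\xi_k-\xi_{T(k)}|\le\Delta t\sum_{l=1}^{\ell-1}|\dot\xi_{k-l}|$, with negative indices omitted, Minkowski's inequality gives

$$
\|\xi-\xi_{T(\cdot)}\|_2\le\tau_H\|\xi\|.
$$

For $|y|\le3G/\alpha$ we have $|\nabla g_k(y)-\nabla g_{T(k)}(y)|\le\beta'\tau_H$. Both functions vanish at zero, so $|g_k(y)-g_{T(k)}(y)|\le\beta'\tau_H|y|$.

Consider a path $x^\circ+\delta$ with $\|\delta\|\le3G/\alpha$. These estimates give

$$
\|u-\tilde u\|_2\le(L_b+\beta')\tau_H\|\delta\|,
$$

$$
\big\|\big(\nabla g_k(\delta_k)\xi_k-\nabla g_{T(k)}(\delta_{T(k)})\xi_{T(k)}\big)_k\big\|_2\le(L_b+\beta'+\beta\|\delta\|)\,\tau_H\|\xi\|.
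$$

Also $\|\tilde u\|_2\le(1+L_b)\|\delta\|$ and $\|(\dot\xi_k-\nabla g_k(\delta_k)\xi_k)_k\|_2\le(1+L_b)\|\xi\|$. Subtracting (5) from its counterpart for $E$ yields

$$
\|\nabla E-\nabla\tilde E\|\le(1+L_b)(2L_b+2\beta'+\beta\|\delta\|)\,\tau_H\|\delta\|\le\zeta:=\sqrt{\alpha C_{\rm hor}}\;G\tau_H .
$$

So $J_R-F=E-\tilde E$ is $\zeta$-Lipschitz on the ball of radius $3G/\alpha$ about $x^\circ$.

**Step 2: Comparison of minimizers.** This ball contains $x^{(0)}$ by Lemma 5. It contains $x^\star$ by the first part of the same lemma applied to $E$, which uses only (6). With $s=\|x^\star-x^{(0)}\|$, (9) gives

$$
0\ge J_R(x^\star)-J_R(x^{(0)})\ge\tfrac\alpha2s^2-\zeta s\ge-\frac{\zeta^2}{2\alpha}.
$$

In particular, $s\le2\zeta/\alpha$. By (9) again, $\|x-x^{(0)}\|\le\sqrt{2\epsilon/\alpha}$, so

$$
J_R(x)-J_R(x^{(0)})\le\epsilon+\zeta\sqrt{2\epsilon/\alpha}\le2\epsilon+\frac{\zeta^2}{2\alpha}.
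$$

Hence $J_R(x)-J_R(x^\star)\le2\epsilon+\zeta^2/\alpha=\epsilon'$. Finally, $\|x-x^\star\|^2\le4\epsilon/\alpha+8\zeta^2/\alpha^2\le8\epsilon'/\alpha$. ∎

### B.4 Proof of Lemma 2

**Proof strategy.** Let $D=\min_{x\in\mathcal X_j}\{q(x)+f_\mu(x_N)\}$. We show that after $i$ updates, in whichever window $j$ the algorithm is,

- (I1) $q\le\tilde E$, $\ \mu\in\mathcal M$, $\ p\in\mathcal X_j$;
- (I2) $F_{\gamma_i}(p)-D\le\omega_iG^2/(2\alpha)$;
- (I3) $F_{\gamma_i}(p)+\gamma_iR^2/2\le F(x^\circ)+G^2/(2\alpha)$.

We use the following facts. The function $P_\gamma$ is nondecreasing in each coordinate, and its gradient $\Pi(s/\gamma)$ is $1/\gamma$-Lipschitz. The quantity $P_\gamma(s)+\gamma R^2/2$ is nondecreasing in $\gamma\ge0$. Finally, $\omega_{i+1}=(1-\theta_i)\omega_i$ and $\gamma_iR^2\le\omega_iG^2/\alpha$.

The invariants therefore imply

$$
p\in\mathcal S,\qquad F(p)-V_j\le F(p)-D\le\omega_iG^2/\alpha. \tag{11}
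$$

Since $a\ge\sqrt8$, we have $\omega_i\le a(a+1)/i^2\le11L/(\alpha i^2)$. Taking $i=(j+1)K$ in (11) then proves the lemma.

**Step 1: Initialization.** Since $\tilde u(x^\circ)=0$, the initial $q$ equals $q_{x^\circ}$, which gives (I1). The choice of $\mu$ gives $F_{\gamma_0}(x^\circ)\le f_\mu(x_N^\circ)\le F(x^\circ)$, and hence (I3). Because $f_\mu$ is $G$-Lipschitz, $D\ge f_\mu(x_N^\circ)-G^2/(2\alpha)$. This gives (I2).

**Step 2: The query path is low-energy.** By strong convexity,

$$
q(x)+f_\mu(x_N)\ge D+\tfrac\alpha2\|x-z\|^2\qquad(x\in\mathcal X_j). \tag{12}
$$

Taking $x=p$ and using (11) gives $\|p-z\|\le\sqrt2\,G/\alpha$. Also $\theta\le2/a=\sqrt{\alpha/(2L)}$ and $1+L_b\le\sqrt L$. By Lemma 5 and (6),

$$
\|\tilde u(w)\|_2\le\frac{3G}{\sqrt\alpha}+(1+L_b)\,\theta\,\frac{\sqrt2\,G}\alpha\le\frac{4G}{\sqrt\alpha}=\rho.
$$

Thus $q_w\le\tilde E$, and (I1) is preserved.

**Step 3: One update.** Mark updated quantities by $+$. Write $\gamma=\gamma_i$, $\gamma^+=(1-\theta)\gamma$ and $\Delta=\|z^+-z\|$. Let $l_w$ be the linearization of $\tilde E$ at $w$. Applying (12) at $z^+$ and using $q_w\ge l_w$ gives

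$$
D^+\ge(1-\theta)\big(D+\tfrac\alpha2\Delta^2\big)+\theta\big(l_w(z^+)+f_\nu(z_N^+)\big). \tag{13}
$$

We bound the energy, reward and constraint terms in turn. Since $p'-w=\theta(z^+-z)$, Assumption 2 and (8) give

$$
(1-\theta)\tilde E(p)+\theta\,l_w(z^+)\ge l_w(p')\ge\tilde E(p')-\tfrac L2\theta^2\Delta^2.
$$

Concavity of the reward gives

$$
-(1-\theta)r(p_N)-\theta r(z_N^+)\ge-r(p'_N).
$$

Put $\bar s=(1-\theta)h(p_N)+\theta h(z_N)$ and $s'=(1-\theta)h(p_N)+\theta h(z_N^+)$. Then $\nu=\nabla P_{\gamma^+}(\bar s)$, $\ |s'-\bar s|\le\theta L_h\Delta$, and $s'\ge h(p'_N)$. Therefore

$$
\begin{aligned}
(1-\theta)P_\gamma(h(p_N))+\theta\nu^\top h(z_N^+)&\ge\nu^\top s'-\tfrac{\gamma^+}2|\nu|^2\\
&=P_{\gamma^+}(\bar s)+\nu^\top(s'-\bar s)\\
&\ge P_{\gamma^+}(h(p'_N))-\frac{\theta^2L_h^2}{2\gamma^+}\Delta^2 .
\end{aligned}
$$

Adding these three bounds and substituting in (13) yields

$$
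F_{\gamma^+}(p')-D^+\le(1-\theta)\big(F_\gamma(p)-D\big)+\tfrac12\Big[\theta^2\Big(L+\frac{L_h^2}{\gamma^+}\Big)-(1-\theta)\alpha\Big]\Delta^2 .
$$

The bracket is nonpositive. Indeed, $L+L_h^2/\gamma^+\le2L/\omega_{i+1}$, and

$$
\frac{2L\theta_i^2}{(1-\theta_i)\,\omega_{i+1}}=\frac{8L(i+a+1)}{(i+a)\,a(a+1)}\le\frac{8L}{a^2}=\alpha .
$$

The new plan satisfies $F_{\gamma^+}(p^+)=\min\{F_{\gamma^+}(p'),F_{\gamma^+}(p)\}$. Comparing with $p'$ gives (I2). Comparing with $p$, and using monotonicity in $\gamma$, gives (I3).

**Step 4: Balancing and execution.** Let $n=N-j\ge2$ and $s=Nn/(n-1)\in[N,2N]$. For every variation $\xi$ and every $y\in\mathbb R^d$, direct summation gives

$$
\langle\xi,\psi y\rangle=s\,y\cdot\Big(\xi_{j+1}-\xi_j-\frac{\xi_N-\xi_j}n\Big),\qquad\|\psi y\|^2=s|y|^2,\qquad\|\psi y\|_{\rm TV}=2|y|. \tag{14}
$$

In particular, the vector $v$ in (3) satisfies

$$
\langle\nabla\tilde E(p),\psi y\rangle=-s\,v\cdot y=-\langle\psi v,\psi y\rangle. \tag{15}
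$$

The plan is low-energy by (11), and balancing occurs only when $s\ge N\ge4L$. So (8) gives

$$
\tilde E(p+\psi v)\le\tilde E(p)-\tfrac s2|v|^2+2L|v|^2\le\tilde E(p).
$$

Since $p_N$ is unchanged, $F_{\gamma_i}(p)$ does not increase.

Execution replaces $\mathcal X_j$ by its subset $\mathcal X_{j+1}$, which contains $p$. Hence $D$ does not decrease, and all three invariants persist. Step 1 of the algorithm recomputes $z$, so (12) holds in the new window. ∎

### B.5 Proof of Lemma 3

Write $p=p^{(j)}$ and $n=N-j$. If balancing is skipped, then $V_{j+1}\le F(p)$ and $n\le4L$, which proves the claim.

Otherwise, let $\delta=p-x^{(j)}$ and $\delta'=\delta+\psi v$. Both vanish up to index $j$, and $\delta'_N=\delta_N$. The variation $\psi y$ changes neither the executed states nor the endpoint. Optimality of $x^{(j)}$ therefore gives

$$
\langle\nabla\tilde E(x^{(j)}),\psi y\rangle=0\qquad(y\in\mathbb R^d). \tag{16}
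$$

By (15), (16) and (7),

$$
|\langle\delta',\psi y\rangle|=\big|\langle\delta-\nabla\tilde E(p)+\nabla\tilde E(x^{(j)}),\psi y\rangle\big|\le2(L-1)\|\delta\|_{\rm TV}|y|.
$$

By (14), $\langle\delta',\psi y\rangle=s\,y\cdot(\delta'_{j+1}-\delta_N/n)$. Since $s\ge n$, it follows that

$$
|\delta'_{j+1}|\le\frac{|\delta_N|+2(L-1)\|\delta\|_{\rm TV}}n\le\frac{2L}n\|\delta\|_{\rm TV}\le\frac{2L}{\sqrt{nN}}\|\delta\|.
$$

The last inequality is Cauchy–Schwarz over the $n$ remaining steps.

The path $x^{(j)}+\psi\,\delta'_{j+1}$ passes through the executed state, so it belongs to $\mathcal X_{j+1}$. It has the same endpoint as $x^{(j)}$. By (8), (14) and (16),

$$
V_{j+1}-V_j\le\frac{s+4L}2\,|\delta'_{j+1}|^2\le\frac{3N}2\cdot\frac{4L^2}{nN}\|\delta\|^2=\frac{6L^2}n\|\delta\|^2 .
$$

Finally, $\|\delta\|^2\le2(F(p)-V_j)/\alpha$ by (9). ∎

### B.6 Proofs of Theorem 1 and Corollary 1

**Lemma 6 (Exact penalty).** *If $h(y^s)\le-\varsigma\mathbf 1$ and $R>0$ satisfies (4), then $R$ is exact.*

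*Proof.* Let $\mathcal E$ be $E$ or $\tilde E$, and let $x$ minimize $\mathcal E(x)-r(x_N)+\frac R2|[h(x_N)]_+|$. Put $\kappa=e^{L_b}$ and $s=\|x-x^\circ\|$. Compare $x$ with the feasible path $x_k^\circ+t_k(y^s-x_N^\circ)$. By (6),

$$
\frac{s^2}{2\kappa^2}-L_rs\le\frac{\kappa^2d_s^2}2+L_rd_s,\qquad\text{so}\qquad s\le B_0:=\kappa^2(d_s+2L_r).
$$

Suppose $x$ is infeasible. Move it in the direction $\xi_k=t_k(y^s-x_N)$, which has $\|\xi\|\le2B_0$. By (5) and (6), the directional derivative of the energy and reward terms is at most $(\kappa^2B_0+L_r)\,2B_0\le3\kappa^2B_0^2$.

By convexity, $h(x_N+t\xi_N)\le[h(x_N)]_+-t\varsigma\mathbf 1$ for $t\in[0,1]$. Since $[h(x_N)]_+\ne0$, the penalty has directional derivative at most $-R\varsigma/2$. By (4) the total is negative, which is a contradiction. ∎

**Proof of Theorem 1.** The set $\mathcal X_N$ consists of the executed path, so $F(x)=V_N$. Lemmas 2 and 3 give

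$$
F(x)-V_0\le\frac{132L^3G^2}{\alpha^3K^2}\sum_{i=1}^N\frac1{i^2(N+1-i)}.
$$

Since $i(N+1-i)\ge N$,

$$
\sum_{i=1}^N\frac1{i^2(N+1-i)}=\frac1{N+1}\sum_{i=1}^N\Big(\frac1{i^2}+\frac1{i(N+1-i)}\Big)\le\frac{\pi^2/6+1}N.
$$

Therefore

$$
F(x)-V_0\le\epsilon:=\frac{350L^3G^2}{\alpha^3NK^2}. \tag{17}
$$

The executed path is the final plan, so it lies in $\mathcal S$. Lemma 1 applies and gives the first claim, with $\epsilon'=\varepsilon$.

Now let $R$ be exact. Raising the penalty weight from $R/2$ to $R$ then changes neither minimum value. For $\tilde E$, this means $F(x)-\frac R2|[h(x_N)]_+|\ge V_0$. With (17), we obtain $|[h(x_N)]_+|\le2\epsilon/R$.

For $E$, it means $\min J_{R/2}=\min J_R=J^\star$. Hence

$$
-\epsilon\le-\tfrac R2|[h(x_N)]_+|\le J(x)-J^\star\le\varepsilon.
$$

Every solution of (P-D) minimizes $J_R$, so Lemma 1 also gives the trajectory bound. Undoing the scaling by $\lambda$ completes the proof. ∎

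**Proof of Corollary 1.** Put $\vartheta=\upsilon/(\upsilon+\varsigma)$. By convexity, each component of $h(\hat x_N)$ is at most $(1-\vartheta)\upsilon-\vartheta\varsigma=0$. By Theorem 1 and Lemma 5,

$$
\Delta:=|\hat x_N-x_N|\le\frac\upsilon\varsigma\Big(d_s+\frac{3G}\alpha\Big)=O\Big(\frac1{NK^2}\Big).
$$

Only the last control changes, so

$$
J(\hat x)-J(x)\le\big(L_r+|u_{N-1}(x)|\big)\Delta+\tfrac N2\Delta^2.
$$

It remains to show that $|u_{N-1}(x)|=O(1)$. Optimality of $x^{(0)}$ in its last state gives $|\tilde u_{N-1}(x^{(0)})|\le G$. By (6), (9) and (17),

$$
|\tilde u_{N-1}(x)-\tilde u_{N-1}(x^{(0)})|\le\sqrt N(1+L_b)\sqrt{2\epsilon/\alpha}=O(1/K).
$$

Finally, $|u_{N-1}(x)-\tilde u_{N-1}(x)|\le2L_b\|x-x^\circ\|=O(1)$. Thus $J(\hat x)-J(x)\le O(1/(NK^2))$. Theorem 1 and the discretization lemma give the stated bounds. ∎

### B.7 Proof of Theorem 2

We use three facts from Lemma 4 of Khalafi et al. (2026) and its proof. Let $d_j$ be the dual function of window $j$, and $p_j^\star$ the optimal value of that window.

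- The gradient $\nabla d_j(\mu)$ is the constraint value at the Lagrangian minimizer.
- The map $-\nabla d_j$ is $1/\bar L_d$-cocoercive on $\mathbb R_+^m$.
- After $s$ dual steps, $p_j^\star-d_j(\mu^{(s)})\le\bar R^2/(2\eta s)$.

**Step 1: The exact policy is almost nonexpansive.** From state $y$, the window problem is to minimize

$$
\frac{|x_{j+1}-m(y)|^2}{2\lambda\Delta t}+\Theta(x_{j+1},\dots,x_{j+H_j}),\qquad m(y)=y+\Delta t(A_jy+c_j).
$$

Here $\Theta$ collects the other terms and the indicator of the constraint. It is convex and independent of $y$. Let $\pi_j(y)$ be the optimal first state. Adding the optimality inequalities for $y$ and $y'$ gives

$$
|\pi_j(y)-\pi_j(y')|^2\le\big(m(y)-m(y')\big)\cdot\big(\pi_j(y)-\pi_j(y')\big).
$$

So $\pi_j$ is $(1+L_b\Delta t)$-Lipschitz.

**Step 2: Propagation.** The Lagrangian is also the sum of the displayed quadratic and a convex function. Its value at the exact window solution is at most $p_j^\star$. Hence

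$$
\frac{|x_{j+1}-\pi_j(x_j)|^2}{2\lambda\Delta t}\le p_j^\star-d_j(\mu^{(K)})\le\frac{\bar R^2}{2\eta K}.
$$

By Step 1, each such error is later amplified by at most $e^{L_b}$. Summing gives the first trajectory bound. The second follows from $\underline\sigma\le\sigma_{N-1}=1/(\lambda\Delta t)$.

All blocks of $B_j^{-1}$ have norm at most $e^{L_b}$, and so does $\nabla\Phi_j$. Thus $\bar L_d\le e^{4L_b}L_h^2H^2\lambda\Delta t$, which gives the claim for $\eta=1/\bar L_d$.

**Step 3: Violation.** In the last window, continue dual ascent for one more step, and put $\Delta_s=|\mu^{(s+1)}-\mu^{(s)}|$. Cocoercivity makes the update nonexpansive, so $\Delta_s$ is nonincreasing. Step $s$ raises the dual value by at least $\Delta_s^2/(2\eta)$. Summing from $k=\lceil K/2\rceil$ to $K$ gives

$$
(K-k+1)\,\Delta_K^2\le\bar R^2/k,\qquad\text{so}\qquad\Delta_K\le2\bar R/K.
$$

If $h_i(x_N)>0$, the extra step increases $\mu_i$ by $\eta h_i(x_N)$. Hence $\eta|[h(x_N)]_+|\le\Delta_K$, which completes (i).

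**Step 4: The example.** The optimal control is $u\equiv1$. A window of $H$ steps reaches $1$ in equal increments, so $1-x_j^{\rm RH}=(1-1/H)^j$ for $j\le H$. This is at least $1/e$ for $j<H$. Each of the first $H$ steps therefore costs at least $N/(2\lambda e^2H^2)$, which proves (ii). ∎

To verify the growth of $\Gamma_N$ stated in Section 1, let $b\equiv0$ and $d=1$. Applying $B_0$ to $(1,2,\dots,H)$ gives $\sigma_{\min}^2(B_0)\le6/((H+1)(2H+1))$. Hence $\bar\kappa\ge H^2/3$.

### B.8 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Here $G=RL_h$. Put $n=2Q$, $R'=G/\sqrt2$ and $\epsilon=\lambda R'/(8n^{3/2})$. For orthonormal families $a_1,\dots,a_n\in\mathbb R^{3Q}$ and $e_1,\dots,e_n\in\mathbb R^{3Q+1}$, with $a_{n+1}=0$, define

$$
B=\frac12\sum_{i=1}^n(a_i-a_{i+1})e_i^\top,\qquad g(y)=By-\epsilon a_1,\qquad h=\frac{L_h}{\sqrt2}\,(g,-g).
$$

Since $|B|\le1$, the map $h$ is $L_h$-Lipschitz. Also $R|[h]_+|=R'|g|$.

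**Step 1: Choosing the instance.** Call $s$ can be answered from $a_1$, $By^s$ and $B^\top\pi^s$, for vectors $y^s,\pi^s$ determined by the call. We may assume that exactly $Q$ calls precede the choice of $x_1$.

Fix $a_1$. On receiving call $s$, choose $e_s$ orthogonal to the earlier $e_i$ and to $y^1,\dots,y^s$. Choose $a_{s+1}$ orthogonal to the earlier $a_i$ and to $\pi^1,\dots,\pi^s$. After $x_1$ is fixed, complete both families with vectors orthogonal to all $Q$ corresponding queries, and with $e_i\perp x_1$ for $i>Q$. The stated dimensions suffice for these choices.

Then $By^s$ and $B^\top\pi^s$ involve only vectors chosen by the time call $s$ is answered. So the answers are consistent with the final instance.

**Step 2: The loss.** Let

$$
y^\star=2\epsilon\sum_ie_i,\qquad\pi^\star=\frac{4\epsilon}\lambda\sum_i(n+1-i)a_i.
$$

Then $g(y^\star)=0$, $\ B^\top\pi^\star=y^\star/\lambda$ and $|\pi^\star|\le R'/2$. Since $x_N=\Delta t\sum_ku_k$, every path satisfies

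$$
J_R(x)\ge\frac{\|u\|_2^2}{2\lambda}-\pi^\star\cdot g(x_N)=\frac{|y^\star|^2}{2\lambda}+\frac{\Delta t}{2\lambda}\sum_k|u_k-y^\star|^2.
$$

The feasible control $u\equiv y^\star$ attains the first term, so $\min J_R=J^\star=|y^\star|^2/(2\lambda)$. The executed control $u_0=Nx_1$ is orthogonal to $e_{Q+1},\dots,e_{2Q}$. Therefore

$$
J_R(x)-J^\star\ge\frac{4Q\epsilon^2}{2\lambda N}=\frac{\lambda G^2}{512\,NQ^2}.\qquad∎
$$

**Proof of Proposition 2.** Let $e_1$ be the first coordinate vector. Run the algorithm on $b\equiv0$. Choose a unit vector $v$ orthogonal to $e_1$, to all query points and to all output states.

Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Set $b_t(y)=\varphi(v\cdot y)\,e_1$. This field gives the same answers as $b\equiv0$, so the output is the same. The drift vanishes along that output, and hence its cost is at least $-\lambda/2$.

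Now take $u_k=\lambda e_1+2v$ for $k<N/2$, and $u_k=\lambda e_1$ afterward. Its control cost is $\lambda/2+1/\lambda$. We have $v\cdot x_k=1$ for $k\ge N/2$, so its reward is at least $\lambda+\frac12$. Thus

$$
J^\star\le-\frac\lambda2+\frac1\lambda-\frac12\le-\frac\lambda2-\frac14.\qquad∎
$$
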